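# Recombination and Deadlocks in Causal Justifications of Uniquely Labelled Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended Causal Justifications assign to each literal of a logic program a term that records the order of rule applications, together with their enablers and inhibitors. We ask which terms arise in this way. We consider finite normal programs that use each label at most once, have no terms in rule bodies, and may contain auxiliary atoms and unlabelled rules. One axiom of the algebra is read restrictively, so that order is retained. In this setting we characterise the causal well-founded models exactly. In particular, a term is the value of some atom if and only if its causal graphs are closed under *recombination* and it vanishes wherever its ordering requirements *deadlock*. It follows that, in general, neither undefined atoms nor unstratified negation can be eliminated while preserving justifications. Realisability is coNP-complete for terms in disjunctive normal form. We also prove, unconditionally, that some realisable terms of size polynomial in $m$ require programs of size $2^{\Omega(m^{1/4})}$.

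## 1 Introduction

An attraction of Logic Programming for Knowledge Representation is that conclusions come with derivations, and derivations can serve as explanations. Three related approaches make these explanations part of the semantics. *Why-not Provenance* (Damásio et al. 2013) gives each literal a Boolean formula describing the program modifications under which it holds. *Causal Graphs* (CG) (Cabalar et al. 2014) give each true atom a set of graphs showing the order in which labelled rules produce it. *Extended Causal Justifications* (ECJ) (Cabalar and Fandinno 2017) combine both kinds of information under the well-founded semantics. In an ECJ term, $a\cdot b$ says that rule $a$ is applied before rule $b$, while ${\sim}c$ marks an inhibitor and ${\sim}{\sim}c$ an enabler.

These works start from a program and compute its explanation. We study the opposite direction: *given an explanation, is there a program that has it?* The answer determines which causal accounts the formalism can represent, and which program transformations can preserve them.

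Consider three cars approaching a junction. Car $a$ gives way to $c$, car $b$ to $a$, and car $c$ to $b$. We use the rules

$$a:\ passed_a\leftarrow go_a\qquad\quad go_a\leftarrow passed_c\qquad\quad go_a\leftarrow \mathit{not}\ passed_c$$

$$two\leftarrow passed_a,\ passed_b,\ \mathit{not}\ passed_c$$

and their two cyclic variants. Deleting a labelled rule removes that car. The ECJ value of $two$ is

$$\tau\;=\;{\sim}c*a\cdot b\;+\;{\sim}a*b\cdot c\;+\;{\sim}b*c\cdot a. \tag{1}$$

When one car is missing, the other two cross in the prescribed order. When all three are present, $two$ is undefined. This may look like a defect of the encoding, since a stratified program can easily test whether exactly two cars are present. However, we will see that in *every* uniquely labelled program, an atom with value $\tau$ is undefined when all three rules are present.

We call this kind of obstacle a *deadlock*. There is a second obstacle: programs *recombine* pieces of different derivations. Our main theorem shows that these two phenomena account for all restrictions on causal well-founded models, for finite, uniquely labelled programs with auxiliary atoms and unlabelled rules and without terms in bodies.

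Section 2 fixes the setting, including our reading of one ECJ axiom. Section 3 states the characterisation, and Section 4 uses it to compare classes of programs. Section 5 deals with complexity and program size, and Section 6 discusses related work. Proofs are collected in the Appendix.

## 2 Extended Causal Justifications in Subprograms

Fix a finite set $Lb$ of labels. *Terms* are built from labels, $0$ and $1$ using ${\sim}$, $\cdot$, $*$ and $+$, in decreasing order of priority.

**Definition 1 (Program).** A *program* is a finite set of rules

$$r:\ H\leftarrow B_1,\dots,B_m,\ \mathit{not}\ C_1,\dots,\mathit{not}\ C_n$$

where $H$, the $B_i$ and the $C_j$ are atoms, and $r$ is a label or $1$ (an *unlabelled* rule). No label is used twice. A *scenario* is a set $S\subseteq Lb$. The subprogram $P_S$ consists of the unlabelled rules of $P$ and the rules with a label in $S$. □

We write $[X,R]$ for the set of scenarios $S$ with $X\subseteq S\subseteq R$.

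Unique labelling is the standing assumption of Cabalar and Fandinno (2017). They also admit terms in bodies, which their reduct needs. We exclude these, since the rule $A\leftarrow t$ would trivialise our question. A term without '$\cdot$' poses no problem either: it is obtained from one fact per label and one auxiliary atom per subterm.

**Definition 2 (CG values).** A *graph* $G$ is a reflexive and transitive relation on a set $V(G)\subseteq Lb$. It is *acyclic* if it is a partial order. We put $pre_G(l)=\{k\neq l\mid (k,l)\in G\}$.

A *CG value over $S$* is a set of graphs with vertices in $S$ that is closed under supergraphs. Its $\subseteq$-minimal members are its *causes*. Sum is union and product is intersection. The value $U\cdot U'$ consists of the graphs that include $G\cup G'\cup (V(G)\times V(G'))$ for some $G\in U$ and $G'\in U'$. □

The value $0$ has no cause. The only cause of $1$ is the empty graph, and the only cause of a label $l$ is $\{(l,l)\}$.

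**Definition 3 (Evaluation).** For a term $t$, the CG value $t_S$ over $S$ is computed by reading labels outside $S$ as $0$, and reading ${\sim}U$ as $1$ if $U=0$ and as $0$ otherwise. □

One ECJ axiom needs care: $x\cdot d\cdot y=(x\cdot d)*(d\cdot y)$, stated for sum-free terms with $d\ne1$. **We apply it only when $d$ contains a label outside the scope of negation.** Allowing both $d={\sim}l$ and $d={\sim}{\sim}l$ would give $x\cdot y=x*y$ (see A.1), contrary to the intended correspondence with CG.

Let $\mathbb W_P$ denote the causal well-founded model of $P$. The following preliminary fact is all that we use about it.

**Proposition 1.**

1. Terms $t,t'$ are equal in the ECJ algebra iff $t_S=t'_S$ for every $S$.
2. Let $N_S$ be the set of atoms that are not false in the well-founded model of $P_S$. Then $\mathbb W_P(A)_S$ is the value of $A$ in the least CG model of the Gelfond–Lifschitz reduct of $P_S$ by $N_S$. Moreover, $\mathbb W_P(\mathit{not}\ A)_S$ is $1$ if $A\notin N_S$ and $0$ otherwise. □

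For instance, $\tau$ evaluates to $a\cdot b$ at $\{a,b\}$, to $b\cdot c$ at $\{b,c\}$, to $c\cdot a$ at $\{a,c\}$, and to $0$ elsewhere.

## 3 Realisable Justifications

**Definition 4 (Specification).** A *specification* $W$ gives terms $W(A)$ and $W(\mathit{not}\ A)$ for each of finitely many *visible* atoms $A$. We require $W(A)*W(\mathit{not}\ A)=0$, and $W(\mathit{not}\ A)_S\in\{0,1\}$ for all $S$. Atom $A$ is *true at $S$* if $W(A)_S\neq0$, *false at $S$* if $W(\mathit{not}\ A)_S=1$, and *undefined at $S$* otherwise. A program $P$ *realises* $W$ if $\mathbb W_P$ agrees with $W$ on these literals. □

The program may use other atoms as well. A *cause of $A$ at $S$* is a cause of $W(A)_S$, and a *cause at $S$* is a cause of some visible atom at $S$.

Our first condition reflects that a rule does not know what its conclusion will be used for. Whatever supports a label in one cause is also enough to support it in any other.

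**Definition 5 (Recombination).** An acyclic graph $H$ is a *recombination for $A$ at $S$* if

1. $V(H)$ includes the vertices of some cause of $A$ at $S$; and
2. each $l\in V(H)$ occurs in some cause $G$ at $S$ with $pre_G(l)\subseteq pre_H(l)$.

$W$ is *closed at $S$* if all causes at $S$ are acyclic and each $W(A)_S$ contains all recombinations for $A$ at $S$. It is *closed* if this holds at every $S$. □

For example, $a\cdot b+b\cdot a$ is not closed. Each label comes first in some cause, so $a*b$ is a recombination.

Closure is automatic when there is a single, acyclic cause, so it does not detect the problem with $\tau$. For that we must compare scenarios. Let $G-X$ be the graph $G$ with the vertices in $X$ deleted.

**Definition 6 (Deadlock).** Let $X\subseteq S$. The *$X$-residues* of $A$ at $S$ are the minimal graphs among the $G-X$, where $G$ ranges over the causes of $A$ at $S$. A label $l\in S\setminus X$ *waits at $(X,S)$* if $pre_K(l)\ne\emptyset$ for some $X$-residue $K$ of a visible atom at $S$. Otherwise it is *ready at $(X,S)$*.

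A pair $(X,R)$ with $X\subsetneq R$ is a *deadlock* if every $l\in R\setminus X$ waits at $(X,S)$ for some $S\in[X,R]$. We then call $R$ *deadlocked*. □

Intuitively, the rules in $X$ have been applied and those outside $R$ are known to be absent. A program can only establish that another rule is present by applying it. In a deadlock, any such attempt would come too early in some scenario that is still possible. For $\tau$, the pair $(\emptyset,\{a,b,c\})$ is a deadlock.

A program cannot get past a deadlock, so whatever it concludes at $R$ must remain valid throughout $[X,R]$. The next definition makes this precise.

**Definition 7 (Inheritance).** A scenario $S\subseteq R$ *inherits from $R$* if

1. every visible atom false at $R$ is false at $S$; and
2. for every cause $G$ of a visible atom $A$ at $R$, we have $G\in W(A)_S$, and each $l\in V(G)$ is ready at $(pre_G(l),S)$. □

**Theorem 1.** A specification is realisable iff it is closed and, for every deadlock $(X,R)$, all scenarios in $[X,R]$ inherit from $R$. In that case, $2^{O(|Lb|)}$ rules per visible atom suffice. □

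Closure and deadlocks depend only on the terms $W(A)$, so they make sense for a single term. Call $t$ *realisable* if $t=\mathbb W_P(A)$ for some program $P$ and atom $A$. For one atom, the criterion becomes simpler.

**Theorem 2.** A specification with one visible atom is realisable iff it is closed and the atom is undefined at every deadlocked scenario. Hence a term $t$ is realisable iff it is closed and $t_R=0$ for every deadlocked $R$. □

This proves the claim made about the junction. More generally, it identifies exactly the scenarios in which an explanation forces its atom to be undefined.

## 4 Relation to Stratification and Stable Models

Call a program *total* if every $P_S$ has a two-valued well-founded model. Stratified programs are total.

**Theorem 3.** For a specification in which no visible atom is ever undefined, the following are equivalent:

1. it is realisable;
2. it is realised by a total program;
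3. it is closed and has no deadlock. □

Under stable models, a program can guess the scenario first and check the guess afterwards. Call $t$ *stably realisable* if there are a program $P$ and an atom $A$ such that each $P_S$ has exactly one CG stable model, and this model gives $A$ the value $t_S$.

**Theorem 4.** A term is stably realisable iff it is closed. □

Deadlocks are therefore the only difference between the explanations available under the two semantics.

**Theorem 5.** If $|Lb|\geq3$, each of the following classes of terms is strictly contained in the next:

1. those realised by stratified programs;
2. those realised by total programs;
3. the realisable terms;
4. the stably realisable terms;
5. all terms. □

The four separating terms are, in order,

$$\sigma={\sim}{\sim}c*(a\cdot b+{\sim}a*b)+{\sim}c*(b\cdot a+{\sim}b*a),$$

the junction term $\tau$, the term $\tau+a*b*c$, and $a\cdot b+b\cdot a$. None of these distinctions is visible in the Boolean provenance of an atom, since stratified programs realise every term without '$\cdot$'.

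## 5 The Cost of Realisation

Although realising programs may be large, a failure of realisability always has a small witness. By *disjunctive normal form* we mean a sum of products of factors $l$, $k\cdot l$, ${\sim}l$ and ${\sim}{\sim}l$.

**Theorem 6.** For terms in disjunctive normal form, each of the following is coNP-complete: realisability, realisability by a total program, and stable realisability. □

A short program can have exponentially many causes. Our last result gives a blow-up in the opposite direction, for terms with nested sums and products.

**Theorem 7.** There are realisable terms $s_m$ of size $m^{O(1)}$ such that every program realising $s_m$ has size $2^{\Omega(m^{1/4})}$. If each label may instead be used twice, a stratified program of size $m^{O(1)}$ realises $s_m$. □

The reason is that, until it applies its first labelled rule, a well-founded computation behaves like a monotone circuit whose inputs say which rules are absent. For $s_m$, choosing that first rule correctly requires distinguishing cliques from colourable graphs.

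## 6 Conclusions and other related work

We have determined the causal well-founded models of the programs in Definition 1. Recombination constrains each scenario separately, and deadlocks constrain how scenarios fit together. We have not characterised the models of stratified programs or of programs in which every rule is labelled.

The closest earlier result is Theorem 3 of Cabalar et al. (2014), which identifies the causes in a given positive, completely labelled program with its non-redundant proofs. Fandinno and Schulz (2019) and Eiter et al. (2026) survey the area. Recent work on causes in Datalog with negation (Thapa and Staab 2026; Thapa 2026) studies interventions on a given program. Realisability has been investigated for sets of models (Eiter et al. 2013) and for argumentation (Dunne et al. 2015). We know of no earlier realisability theorem for causal justifications.

Flum et al. (1997) proved that total and partial well-founded Datalog express the same queries over finite structures. Theorem 5 shows that the analogous statement fails for the explanations of uniquely labelled programs.

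Several of our ingredients have relatives elsewhere. The runs used in the Appendix form an antimatroid (Korte et al. 1991), and recombinations are close to the causal realisations of de Visme and Winskel (2023). Dependencies that change during a run appear in the event structures of Arbach et al. (2018). The cyclic pattern in $\tau$ is that of Berry's stable but non-sequential function (Berry 1978), and it resembles the classical processes without causal order of Baumeler and Wolf (2016). Finally, Ikenmeyer et al. (2019) obtained lower bounds for hazard-free circuits by extracting monotone circuits from three-valued computations. Theorem 7 adapts that idea.

## References

Alon, N. and Boppana, R. 1987. The monotone circuit complexity of Boolean functions. *Combinatorica* 7.

Arbach, Y., Karcher, D., Peters, K. and Nestmann, U. 2018. Dynamic causality in event structures. *LMCS* 14(1).

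Baumeler, Ä. and Wolf, S. 2016. The space of logically consistent classical processes without causal order. *New J. Phys.* 18.

Berry, G. 1978. Stable models of typed λ-calculi. *ICALP*.

Cabalar, P. and Fandinno, J. 2017. Enablers and inhibitors in causal justifications of logic programs. *TPLP* 17. arXiv:1602.06897.

Cabalar, P., Fandinno, J. and Fink, M. 2014. Causal graph justifications of logic programs. *TPLP* 14.

Damásio, C. V., Analyti, A. and Antoniou, G. 2013. Justifications for logic programming. *LPNMR*.

de Visme, M. and Winskel, G. 2023. Causal unfoldings and disjunctive causes. *LMCS* 19(2).

Dunne, P., Dvořák, W., Linsbichler, T. and Woltran, S. 2015. Characteristics of multiple viewpoints in abstract argumentation. *Artif. Intell.* 228.

Eiter, T., Fink, M., Pührer, J., Tompits, H. and Woltran, S. 2013. Model-based recasting in answer-set programming. *J. Appl. Non-Classical Logics* 23.

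Eiter, T., Geibinger, T. and Saribatur, Z. G. 2026. An XAI view on explainable ASP: methods, systems, and perspectives. arXiv:2601.14764.

Fandinno, J. and Schulz, C. 2019. Answering the "why" in answer set programming. *TPLP* 19.

Flum, J., Kubierschky, M. and Ludäscher, B. 1997. Total and partial well-founded Datalog coincide. *ICDT*.

Ikenmeyer, C., Komarath, B., Lenzen, C., Lysikov, V., Mokhov, A. and Sreenivasaiah, K. 2019. On the complexity of hazard-free circuits. *J. ACM* 66.

Korte, B., Lovász, L. and Schrader, R. 1991. *Greedoids*. Springer.

Krajíček, J. 1997. Interpolation theorems, lower bounds for proof systems, and independence results for bounded arithmetic. *J. Symb. Logic* 62.

Thapa, R. B. 2026. Causal resolution of undefined answers in Datalog with negation. arXiv:2611.11756.

Thapa, R. B. and Staab, S. 2026. Causal explanations for stratified Datalog. arXiv:2608.21141.

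## Appendix A. Proofs of Theorems and Auxiliary Results

### A.1 Proof of Proposition 1

We use the fact that the lattice and application axioms are sound and complete for CG values (Cabalar and Fandinno 2017, Theorem 4, due to Fandinno).

A sum-free term evaluates to $0$ or to a value with one cause, and it cannot evaluate to $1$ if it has an unnegated label. So evaluation respects the application axioms under our reading. It respects the negation axioms because products and applications of nonzero CG values are nonzero.

Conversely, let $\{d,d'\}=\{{\sim}l,{\sim}{\sim}l\}$, so that $d+d'=1$ and $d*d'=0$. Multiplying $x=d\cdot x+d'\cdot x$ by $d$ and using absorption gives $d*x=d\cdot x$. Symmetrically, $d*x=x\cdot d$. Hence

$$x\cdot d\cdot y=d*(x\cdot y)=(d*x)\cdot(d*y).$$

(The unrestricted axiom would equate this with $d*x*y$. Adding the equations for $d$ and $d'$ would then give $x\cdot y=x*y$.)

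It follows that multiplication by $e_S=\prod_{l\in S}{\sim}{\sim}l*\prod_{l\notin S}{\sim}l$ distributes over $+$, $*$ and $\cdot$. Induction on the negation normal form of $t$ gives $e_S*t=e_S*t_S$, with $t_S$ written as a negation-free term. Since $\sum_Se_S=1$, we get $t=\sum_Se_S*t_S$, which proves (1).

For (2), evaluation at $S$ commutes with the direct consequence operator. It turns the ECJ reduct of $P$ by an interpretation $I$ into the ordinary reduct of $P_S$ by $\{B\mid I(B)_S\ne0\}$. The nonzero atoms of a least CG model form the ordinary least model. So the nonzero atoms follow the usual alternating fixpoint construction, and (2) follows from the definition of $\mathbb W_P$. □

### A.2 Auxiliary results on one scenario

Fix $S$, and let $X\subseteq Y\subseteq S$. The $Y$-residues of an atom are the minimal graphs among the $K-Y$, where $K$ ranges over its $X$-residues. Call a label *spent after $X$* if it occurs in no $X$-residue of any visible atom. We obtain:

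- **(R1)** A label outside $Y$ that is ready at $(X,S)$ is ready at $(Y,S)$.
- **(R2)** A label spent after $X$ is spent after $Y$.
- **(R3)** If all labels of $Y\setminus X$ are spent after $X$, each atom has the same $X$-residues and $Y$-residues.

A *step* is a pair $(X,l)$ with $l\notin X$. It is *inside $S$* if $X\cup\{l\}\subseteq S$, and *ready* if moreover $l$ is ready at $(X,S)$. The *causal steps* at $S$ are the pairs $(pre_G(l),l)$, where $G$ is a cause at $S$ and $l\in V(G)$.

Let $F$ be a set of steps. An *$F$-run* is a sequence of distinct labels in which each label $l$ has a step $(X,l)\in F$ with $X$ occurring earlier. For a graph $G$, let $F[G]$ be the least set $Y$ that contains $l\in V(G)$ whenever some $(X,l)\in F$ has $X\subseteq Y\cap pre_G(l)$. This set is monotone in $F$ and in $G$.

To *prune* $G$, list $F[G]$ in an order in which its elements can be added one at a time, and intersect $G$ with this linear order. The result is an acyclic graph $G'\subseteq G$ with $V(G')=F[G']=F[G]$.

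We say that $F$ *generates $W$ at $S$* if there are upward-closed families $\mathcal G_A$ of label sets such that, for all graphs $G$ over $S$,

$$G\in W(A)_S\iff F[G]\in\mathcal G_A .$$

**Lemma A.1.** Suppose that $F$ generates $W$ at $S$. Then:

1. every cause $G$ at $S$ is acyclic and satisfies $F[G]=V(G)$;
2. $W$ is closed at $S$;
3. if $l_1,\dots,l_n,l$ is an $F$-run in $S$, then $l$ is ready at $(\{l_1,\dots,l_n\},S)$;
4. if $G$ is acyclic over $S$ and $F[G]=V(G)$, then each $l\in V(G)$ is ready at $(pre_G(l),S)$.

*Proof.* (1) Pruning preserves membership in $W(A)_S$, so it leaves a cause unchanged.

(2) Let $H$ be a recombination for $A$. By (1), each $l\in V(H)$ has a step $(X,l)\in F$ with $X\subseteq pre_H(l)$. Induction along $H$ gives $F[H]=V(H)$. This set includes $V(G)=F[G]\in\mathcal G_A$ for some cause $G$ of $A$. So $H\in W(A)_S$.

(3) Put $X=\{l_1,\dots,l_n\}$. Let $G$ be a cause of $A$ such that $G-X$ is a residue containing $l$. Obtain $K$ from $G-X$ by removing all edges into $l$ from other vertices; $K$ is still transitive. Let $H$ consist of the chain $l_1,\dots,l_n$ placed before all of $K$.

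The run shows that $X\cup\{l\}\subseteq F[H]$. Every other vertex $k$ of $G$ has $pre_G(k)\subseteq pre_H(k)$, so induction along $G$ gives $V(G)\subseteq F[H]$. Thus $H\in W(A)_S$, and $K=H-X$ includes a residue of $A$. By minimality $K=G-X$, so $l$ has no predecessor in $G-X$.

(4) A linear extension of $pre_G(l)$, followed by $l$, is an $F$-run. Apply (3). □

The next lemma is the key to sufficiency. It shows that ready steps can be added in any combination without creating new causes.

**Lemma A.2.** Let $W$ be closed at $S$. Then the causal steps at $S$ are ready. Moreover, suppose that $F$ contains these steps and that all its steps inside $S$ are ready. Then $F$ generates $W$ at $S$, with $\mathcal G_A$ consisting of the sets that include the vertices of a cause of $A$.

*Proof.* Let $F_0$ be the set of causal steps. If $H$ includes a cause $G$ of $A$, then $F_0[H]\supseteq F_0[G]=V(G)$. Conversely, if $F_0[H]\in\mathcal G_A$, pruning $H$ yields a recombination, so $H\in W(A)_S$. Hence $F_0$ generates $W$ at $S$. Its steps are ready by Lemma A.1(1) and (4).

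Since $F_0\subseteq F$, it remains to show that $F[H]\in\mathcal G_A$ implies $H\in W(A)_S$. After pruning, we may assume that $H$ is acyclic and $F[H]=V(H)$. Put $Z=F_0[H]$ and $Z_l=Z\cap pre_H(l)$.

We show by induction along $H$ that every $l\in V(H)\setminus Z$ is spent after $Z_l$. Each $k\in pre_H(l)\setminus Z_l$ is spent after $Z_k\subseteq Z_l$ by the induction hypothesis. By (R2) and (R3), the $Z_l$-residues are the $pre_H(l)$-residues. Since $l\in F[H]$, (R1) shows that $l$ is ready at $(pre_H(l),S)$. It is therefore ready at $(Z_l,S)$. If $l$ occurred in a residue $G-Z_l$, readiness would give $pre_G(l)\subseteq Z_l$, and this causal step would put $l$ in $Z$. So $l$ is spent after $Z_l$.

By (R2) and (R3), the $Z$-residues are now the $V(H)$-residues. The empty graph is a $V(H)$-residue of $A$, because $V(H)\in\mathcal G_A$. Hence it is a $Z$-residue, which means that $Z\in\mathcal G_A$. As $F_0$ generates $W$ at $S$, we conclude that $H\in W(A)_S$. □

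### A.3 Auxiliary results on programs

Replace each labelled rule $l:H\leftarrow Body$ by

$$in_l\leftarrow Body\qquad\quad l:\ out_l\leftarrow in_l\qquad\quad H\leftarrow out_l$$

with fresh atoms $in_l$ and $out_l$. For an unused label, add only the middle rule. This preserves stratification. It also preserves the least model of every reduct on the original atoms, and hence their values. We therefore assume that the labelled rules are exactly the rules $l:out_l\leftarrow in_l$, and that no other rule has head $out_l$.

For a set $J$ of atoms, take the reduct by $J$ of the unlabelled rules. Let $C_J(X)$ be its ordinary least model after adding the facts $out_k$ for $k\in X$. This set grows with $X$, shrinks as $J$ grows, and does not depend on the scenario. Put

$$F(J)=\{(X,l)\mid l\notin X,\ in_l\in C_J(X)\}.$$

**Lemma A.3.** In the least CG model of the reduct of $P_S$ by $J$, each atom $B$ has the value $I(B)=\{G\mid B\in C_J(F(J)[G])\}$.

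*Proof.* Write $F=F(J)$, and let $G_l$ be the restriction of $G$ to $pre_G(l)\cup\{l\}$. Then $F[G_l]=F[G]\cap V(G_l)$. Also, $G\in U\cdot l$ iff $l\in V(G)$ and $G_l\in U$.

The interpretation $I$ satisfies the unlabelled rules by the definition of $C_J$. If $G\in I(in_l)\cdot l$, then $in_l\in C_J(F[G]\cap V(G_l))$. This forces $l\in F[G]$, so $G\in I(out_l)$. Thus $I$ is a model.

Let $I'$ be any model. For each graph $K$, the set $\{B\mid K\in I'(B)\}$ is closed under the reduct of the unlabelled rules. To prove $I\le I'$, it therefore suffices to show that $l\in F[G]$ implies $G_l\in I'(out_l)$. Use induction on the construction of $F[G]$. If $l$ enters through $(X,l)$, then $G_k\subseteq G_l$ for each $k\in X$, so $G_l\in I'(out_k)$. Hence $G_l\in I'(in_l)$, and $G_l\in I'(in_l)\cdot l\subseteq I'(out_l)$. □

Let $\gamma_S(J)$ be the ordinary least model of the reduct of $P_S$ by $J$. It equals $C_J(E)$, where $E$ is the set of labels in a maximal $F(J)$-run in $S$. The alternating fixpoint construction is

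$$T^0_S=\emptyset,\qquad N^j_S=\gamma_S(T^j_S),\qquad T^{j+1}_S=\gamma_S(N^j_S).$$

The sets $N^j_S$ decrease to $N_S$. The sets $E^j_S=\{l\mid out_l\in T^j_S\}$ increase to a limit $E_S$. Put $F_S=F(N_S)$. By Proposition 1 and Lemma A.3, if $P$ realises $W$, then $F_S$ generates $W$ at $S$.

**Lemma A.4.** For each $R$, there is an enumeration of $E_R$ such that, for all $S\subseteq R$:

1. every prefix of the enumeration that lies in $S$ is an $F_S$-run;
2. if $E_R\subseteq S$, then $N_S\subseteq N_R$.

*Proof.* We first show by induction on $j$ that $E_R^j\subseteq S\subseteq R$ implies $T^j_R\subseteq T^j_S$ and $N^j_S\subseteq N^j_R$. For each $j$, the second inclusion follows from the first, and the first is trivial for $j=0$. If $E^{j+1}_R\subseteq S$, then computing $T^{j+1}_R$ applies only rules of $P_S$. So

$$T^{j+1}_R=\gamma_S(N^j_R)\subseteq\gamma_S(N^j_S)=T^{j+1}_S .$$

Taking $j$ large gives (2).

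Enumerate $E_R$ stage by stage, listing $E^{j+1}_R\setminus E^j_R$ in the order of a maximal $F(N_R^j)$-run in $R$. Let $l$ belong to this stage, and let $X$ be the set of labels listed before it. Then $(X,l)\in F(N^j_R)$ and $E^j_R\subseteq X$. If $X\subseteq S$, then $N_S\subseteq N^j_S\subseteq N^j_R$, so $(X,l)\in F_S$. This gives (1). □

### A.4 Proof of Theorem 1

*Necessity.* Let $P$ realise $W$. Closure follows from Lemma A.1(2).

Let $(X,R)$ be a deadlock. Suppose that $E_R\not\subseteq X$, and let $l$ be the first label outside $X$ in the enumeration of Lemma A.4. For every $S\in[X,R]$ containing $l$, the prefix ending in $l$ is an $F_S$-run. By Lemma A.1(3) and (R1), $l$ is ready at $(X,S)$. This contradicts the deadlock, so $E_R\subseteq X$.

For $S\in[X,R]$, Lemma A.4(2) now gives $N_S\subseteq N_R$. Thus atoms false at $R$ are false at $S$, and $F_R\subseteq F_S$. A cause $G$ of $A$ at $R$ satisfies $V(G)=F_R[G]\subseteq E_R\subseteq S$. Hence $F_S[G]=V(G)$ and

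$$A\in C_{N_R}(V(G))\subseteq C_{N_S}(V(G)).$$

So $G\in W(A)_S$, and Lemma A.1(4) gives the readiness required for inheritance.

*Sufficiency.* Call a step $(X,l)$ inside $R$ *safe for $R$* if $l$ is ready at $(X,S)$ for all $S\in[X\cup\{l\},R]$. Starting from $X=\emptyset$, add labels by safe steps for as long as possible, and call the result $Y_R$. Either $Y_R=R$ or $(Y_R,R)$ is a deadlock. Since $R$ inherits from itself by Lemma A.2, in both cases

$$\text{every } S\in[Y_R,R] \text{ inherits from } R. \tag{2}$$

Write $\bar R=Lb\setminus R$. A literal subscripted by a set stands for one such literal per element. The program contains the rules

$$l:\ out_l\leftarrow in_l\qquad \mathit{off}_l\leftarrow\mathit{not}\ out_l\qquad in_l\leftarrow u\qquad u\leftarrow\mathit{not}\ u\qquad A\leftarrow u,\ \mathit{not}\ f_A$$

for all labels $l$ and visible atoms $A$. For each scenario $R$, it also contains:

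| | Rule | Included for |
|---|---|---|
| (a) | $in_l\leftarrow out_X,\ \mathit{not}\ out_{\bar R}$ | each step $(X,l)$ safe for $R$ |
| (b) | $g_R\leftarrow \mathit{not}\ \mathit{off}_{Y_R},\ \mathit{not}\ out_{\bar R}$ | every $R$ |
| (c) | $in_l\leftarrow g_R,\ out_X$ | each causal step $(X,l)$ at $R$ |
| (d) | $A\leftarrow g_R,\ out_{V(G)}$ | each cause $G$ of $A$ at $R$ |
| (e) | $f_A\leftarrow g_R$ | each $A$ false at $R$ |

Each rule is determined by its kind, its head and at most two sets of labels, which gives the size bound.

Fix $S$ and consider the well-founded model of $P_S$. Atom $u$ is undefined, so no $in_l$ is false. Therefore

$$out_l \text{ is false iff } l\notin S. \tag{3}$$

Rules (a) for $R=S$ make $out_l$ true for all $l\in Y_S$, so $g_S$ is true. If any $g_R$ is true, then $Y_R\subseteq S\subseteq R$, and $S$ inherits from $R$ by (2).

We first check the values of atoms. In the reduct by $N_S$, atom $u$ is not derivable, rules (a) survive exactly for $R\supseteq S$, and $g_R$ is a fact exactly when it is true. By safety, inheritance and (R1), all steps of $F_S$ inside $S$ are ready. They include the causal steps at $S$, because $g_S$ is true.

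Also, $A\in C_{N_S}(Y)$ iff $Y$ includes the vertices of a cause of $A$ at some $R$ with $g_R$ true. By inheritance, and since $g_S$ is true, this holds iff $Y$ includes the vertices of a cause of $A$ at $S$. Lemmas A.2 and A.3 give $\mathbb W_P(A)_S=W(A)_S$.

It remains to check falsity. Suppose that $W$ does not make $A$ false at $S$. By inheritance, no rule (e) for $A$ has a true body. So $f_A$ is not true, and the rule $A\leftarrow u,\mathit{not}\ f_A$ prevents $A$ from being false.

Suppose instead that $W$ makes $A$ false at $S$. Then $f_A$ is true, which blocks that rule. Consider a rule (d) for $A$ and a scenario $R$. By (2), $W$ makes $A$ true throughout $[Y_R,R]$ and false throughout $[Y_S,S]$. These intervals are disjoint, so some label $k$ lies in $Y_R\setminus S$ or in $Y_S\setminus R$. In the first case $\mathit{off}_k$ is true, and in the second $out_k$ is true. Either way $g_R$ is false. All rules for $A$ thus have false bodies, and $A$ is false. □

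### A.5 Proofs of Theorems 2 and 3

Let $X\subsetneq R$, and suppose that all scenarios in $[X,R]$ inherit from $R$. An atom false at $R$ has no residues in this interval. An atom true at $R$ has a cause $G$ that belongs to all its values in the interval. In particular $V(G)\subseteq X$, so its only $X$-residue in each of these scenarios is the empty graph. Hence, if every visible atom is true or false at $R$, no label waits and $(X,R)$ is not a deadlock.

On the other hand, inheritance is vacuous when every visible atom is undefined at $R$. With Theorem 1, these two observations prove the first statement of Theorem 2. For the second, necessity is immediate, and sufficiency follows by taking $W(\mathit{not}\ A)=0$.

The first observation also proves (1)⇒(3) in Theorem 3, and (2)⇒(1) is trivial. For (3)⇒(2), use the program of A.4 without the rules mentioning $u$. Now $Y_S=S$, so rules (a) make $out_l$ true for every $l\in S$. Property (3) still holds, and the values of atoms are computed as before. All $out$ atoms are two-valued, and the remaining atoms are defined from them without recursion. So the program is total, and it realises $W$. □

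### A.6 Proof of Theorem 4

CG stable models correspond one-to-one to ordinary stable models $J$: they are the least CG models of the reducts by $J$ (Cabalar et al. 2014, Theorem 6). Necessity follows from Lemmas A.3 and A.1(2).

For sufficiency, take for every label $l$ the rules

$$l:\ out_l\leftarrow in_l\qquad on_l\leftarrow\mathit{not}\ \mathit{off}_l\qquad \mathit{off}_l\leftarrow\mathit{not}\ on_l\qquad in_l\leftarrow \mathit{off}_l$$

$$z\leftarrow \mathit{off}_l,\ out_l,\ \mathit{not}\ z\qquad\quad z\leftarrow on_l,\ \mathit{not}\ out_l,\ \mathit{not}\ z.$$

For each $R$, add $g_R\leftarrow on_R,\mathit{off}_{\bar R}$, the rules (d), and $in_l\leftarrow g_R,out_X$ for every step $(X,l)$ that is ready at $R$.

The rules for $z$ act as constraints. In a stable model of $P_S$, they ensure that $\mathit{off}_l$ implies $l\notin S$ and that $on_l$ implies $l\in S$. So only the guess $R=S$ is possible.

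Under this guess, causal steps derive $out_l$ for every label occurring in a cause. Every other label of $S$ is ready at $(\emptyset,S)$, so its $out$ atom is derived too. The constraints hold, and there is exactly one stable model. It gives $A$ the value $t_S$ by Lemmas A.2 and A.3. □

### A.7 Proof of Theorem 5

The inclusions are immediate, except that of class 3 in class 4, which follows from Theorems 2 and 4.

The term $a\cdot b+b\cdot a$ is not closed. The other three separating terms have at most one cause per scenario, which is acyclic, so they are closed. Both $\tau$ and $\tau+a*b*c$ have the deadlock $(\emptyset,\{a,b,c\})$. The latter term is nonzero there, so it is in class 4 but not in class 3. The program of Section 1 realises $\tau$, but no total program does, by Theorem 3.

For $\sigma$, label $b$ can wait only for $a$, and only when $c$ is present. Label $a$ can wait only for $b$, and only when $c$ is absent. No other label waits. A deadlock would need $R\setminus X=\{a,b\}$. But then $c$ has the same status throughout $[X,R]$, so one of $a,b$ never waits. Thus $\sigma$ has no deadlock and belongs to class 2.

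Let $P$, in the form of A.3, realise $\sigma$. Since $b$ is a cause at $\{b,c\}$, we have $(\emptyset,b)\in F_{\{b,c\}}$. Since $b$ waits at $(\emptyset,\{a,b,c\})$, this step is not in $F_{\{a,b,c\}}$. So some negated atom on which $in_b$ depends changes its truth value when rule $a$ is added. That atom is $out_a$ or depends on it. Hence $in_b$ depends on $out_a$ through a negation.

The scenarios $\{a\}$ and $\{a,b\}$ show likewise that $in_a$ depends on $out_b$. Each $out_l$ depends on $in_l$, so there is a cycle through negation, and $P$ is not stratified. □

### A.8 Proof of Theorem 6

In a given scenario, each addend evaluates to $0$ or to a value with one cause. Causes and residues can therefore be computed in polynomial time. A failure of closure is witnessed by a scenario and a graph. A deadlock is witnessed by $X$, $R$ and one scenario for each label in $R\setminus X$. Theorems 2–4 place the three problems in coNP.

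For hardness, let $\varphi$ be a propositional formula in disjunctive normal form, with variables other than $a,b$. Write its literals $x$ and $\neg x$ as ${\sim}{\sim}x$ and ${\sim}x$, and put $t=\varphi+a\cdot b+b\cdot a$. If $\varphi$ is a tautology, then $t=1$, which is realisable in all three senses. Otherwise $t_S=a\cdot b+b\cdot a$ for some $S\supseteq\{a,b\}$, and $t$ is not closed. □

### A.9 Proof of Theorem 7

Let $m$ be large and $k=\lfloor\sqrt m\rfloor$. We use the following bound of Alon and Boppana (1987), in the clique–colouring form stated by Krajíček (1997):

> A monotone circuit that accepts every undirected $m$-vertex graph containing a $k$-clique, and rejects every $(k-1)$-colourable one, has size $2^{\Omega(\sqrt k)}$.

*The terms.* The labels are $a,b,c$ and the edges $e$ of the complete graph on $m$ vertices. Let $D(S)$ be the undirected graph of the edges *absent* from $S$. Consider two conditions:

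- $\beta_1$: $c\in S$, and $D(S)$ is a $k$-clique together with isolated vertices;
- $\beta_0$: $c\notin S$, and $D(S)$ is complete multipartite with fewer than $k$ parts.

The first graph property says that exactly $k$ vertices are non-isolated and that these are pairwise adjacent. The second says that "equal or non-adjacent" is transitive and that fewer than $k$ vertices are adjacent to all smaller vertices. Counting has polynomial-size Boolean formulas, so both conditions are polynomial-size terms in the literals ${\sim}l$ and ${\sim}{\sim}l$. Define

$$s_m=\beta_1*a\cdot\Big(b*c*\prod_e(e+{\sim}e)\Big)\;+\;\beta_0*b\cdot a .$$

Call a scenario containing $a$ and $b$ *positive* if it satisfies $\beta_1$, and *negative* if it satisfies $\beta_0$. In a positive scenario, the only cause places $a$ before every other present label. In a negative scenario, the only cause is $b\cdot a$. Elsewhere the value is $0$. So $s_m$ is closed.

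*Realisability.* If $R$ is positive and $S\subseteq R$, then $D(S)\supseteq D(R)$ contains a $k$-clique. So $S$ is not negative, and it is positive only if $S=R$. If $R$ is negative, no subset is positive, because $c$ is absent.

In both cases, one acyclic graph $G$ is the only cause occurring in $[X,R]$, for any $X\subsetneq R$. Either $G-X$ is empty and nothing waits, or a minimal vertex of $G-X$ never waits. So $R$ is not deadlocked, and $s_m$ is realisable by Theorem 2.

*Lower bound.* Let $P$ realise $s_m$, and let $n$ be its size in the form of A.3. That conversion adds $O(m^2)$ to the size. For a scenario $S$, define

$$Q^0=\emptyset,\qquad M^j=\gamma_S(Q^j),\qquad Q^{j+1}=C_{M^j}(\emptyset).$$

The sets $Q^j$ increase to a limit $Q_S$ within $n$ stages. By induction, $Q^j\subseteq T^j_S$, with equality as long as $E^j_S=\emptyset$. Thus $M^j\supseteq N_S$, and $Q_S\subseteq C_{N_S}(\emptyset)$. By Lemma A.1(3),

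$$l\in S \text{ and } in_l\in Q_S\quad\Longrightarrow\quad l \text{ is ready at } (\emptyset,S). \tag{4}$$

If $S$ is negative, then $a$ waits, so $in_a\notin Q_S$.

If $S$ is positive, then $E_S\neq\emptyset$, since it contains the vertices of the cause. Take the least $j$ with $E_S^{j+1}\ne\emptyset$. The first label $l$ applied at this stage satisfies $in_l\in C_{N^j_S}(\emptyset)=Q^{j+1}$. Only $a$ is ready at $(\emptyset,S)$, so $l=a$ by (4), and $in_a\in Q_S$.

We now compute $Q_S$ by a monotone circuit. Unrolling $n$ rounds of the direct consequence operator gives a monotone circuit of size $O(n^2)$ that computes all bits $[B\in\gamma_S(J)]$ from the bits $[l\in S]$ and $[B'\notin J]$. Its dual computes $[B\notin\gamma_S(J)]$ from $[l\notin S]$ and $[B'\in J]$. Since $C_J(\emptyset)=\gamma_\emptyset(J)$, alternating the two gives a monotone circuit of size $O(n^3)$ for $[in_a\in Q_S]$, with inputs $[l\notin S]$.

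Fix the inputs for $a,b,c$ to $0$. The circuit accepts every $k$-clique with isolated vertices. It rejects every complete multipartite graph with fewer than $k$ parts, since it does so even when the input for $c$ is $1$. By monotonicity, it accepts all graphs containing a $k$-clique and rejects all $(k-1)$-colourable graphs. Hence $n=2^{\Omega(m^{1/4})}$.

*Using labels twice.* Take a fact $l:p_l$ for every label. Define atoms $w_0,w_1$ with values $\beta_0,\beta_1$ by unlabelled rules, using one atom per subterm. Add

$$a:\ q_a\leftarrow p_b,\qquad l:\ q_l\leftarrow p_a\ \ (l\ne a),\qquad q_e\leftarrow\mathit{not}\ p_e\ \ (\text{each edge } e).$$

Finally, add $A\leftarrow w_0,q_a$ and one rule deriving $A$ from $w_1$ and all $q_l$ with $l\neq a$. This program is stratified and has polynomial size. It gives $A$ the causes of $s_m$ in positive and negative scenarios, and the value $0$ elsewhere. □
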